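# Approximate Matrix Multiplication in Quadratic Time by Rounding and Table Lookup

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short, self-contained proof of the main theorem of Eshkiki, Mora, and Xie. For fixed $\epsilon,\gamma\in(0,1)$, the product of two nonzero real $n\times n$ matrices can be approximated with Frobenius error below $\epsilon\|A\|_F\|B\|_F$, with probability at least $1-\gamma$, using $n^2+o(n^2)$ multiplications and $O(n^2)$ unit-cost real operations in total. Once $n$ is large enough in terms of $\epsilon$ and $\gamma$, the constant in $O(n^2)$ is absolute. The original route to an accuracy-independent constant relies on fast rectangular matrix multiplication. Here that theory is not needed: sampled columns are rounded to integers, after which the answer can be assembled from at most $3n$ rows of a small table. A separate argument proves the theorem for the original angle-sampling estimator, also without fast matrix multiplication.**

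***Index Terms*—Matrix multiplication, randomized algorithms, randomized rounding.**

## I. Introduction

A matrix product is much cheaper to estimate than to compute. The usual Monte Carlo methods run $k$ trials of $O(n^2)$ steps each and reach an error of order $k^{-1/2}\|A\|_F\|B\|_F$. Their cost is quadratic, but its constant grows as the required error shrinks.

The main theorem of Eshkiki, Mora, and Xie [1, Theorem 1] aims to remove this dependence. It gives the guarantee

$$\Pr\big(\|C-AB\|_F<\epsilon\|A\|_F\|B\|_F\big)\ge 1-\gamma \tag{1}$$

at the cost of a rectangular matrix product, stated there as $O(n^{2+\epsilon'})$ or $n^2+O(n^2)$ steps. The discussion preceding that theorem explains that, for large $n$, the accuracy should drop out of the cost. We prove the theorem in this strong sense, with both cost bounds. The matrices must be nonzero, since the strict inequality in (1) is otherwise impossible.

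The proof in [1] forms three rectangular products and appeals to fast algorithms for computing them exactly. Those algorithms handle arbitrary matrices, which is more than the problem requires. We are free to choose an estimator whose left factor consists of integers that are small on average, and such a factor can be multiplied by table lookup.

Section III contains the whole proof: one second moment, Markov's inequality, and a count of short integer vectors. Section IV is independent of it. It is included because [1] establishes its theorem with a particular estimator, and it shows that this estimator does not need fast matrix multiplication either.

The following notation and conventions are used.

1) $A,B$: nonzero real $n\times n$ matrices.
2) $a_t,b_t$: column $t$ of $A$ and row $t$ of $B$, so that $AB=\sum_t a_tb_t$.
3) $A_i,B_j$: row $i$ of $A$ and column $j$ of $B$.
4) $k$: the number of trials.
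5) $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_F$: the Euclidean, $\ell_1$, and Frobenius norms.
6) A *step*: one real arithmetic operation, square root, floor, comparison, memory access, or uniform random draw. Section IV also allows logarithms and, as in [1], cosines and Gaussian draws. Counts of multiplications include divisions and square roots but not address calculations.

## II. Related Work

### A. Approximate and Rectangular Matrix Multiplication

Drineas and Kannan [2] and Drineas, Kannan, and Mahoney [3] estimate $AB$ by importance sampling of the terms $a_tb_t$. Sarlós [4] and Clarkson and Woodruff [5] use random projections, and [1] samples angles by the random hyperplane test of Goemans and Williamson [6]. Evaluated directly, all these estimators cost $O(kn^2)$ steps.

Among them, [2], [3] have the shortest analysis, and our second-moment calculation is theirs with a rounding step inserted. Their argument already gives the weaker version of the theorem in which the quadratic constant depends on $\epsilon$ and $\gamma$. It also gives $O(n^{2+\epsilon'})$ once $k\le n^{\epsilon'}$. We claim no simplification of these weaker statements.

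The remaining difficulty is to remove the factor $k$ from the quadratic bound. Following a remark in [5], the proof in [1] uses fast rectangular multiplication. Its quadratic bound rests on the theorem of Brockett and Dobkin [7] on the number of multiplications in a thin product, applied with $k\le\log n$. Its other bound rests on the algorithms of Coppersmith [8] and their successors, such as [9]. More recently, Uffenheimer and Weinstein [10] reduced the factor $k$ to a smaller power of $k$ by combining sketches with group convolutions.

The shortest earlier route to the strong statement that we know is therefore [3] followed by [7]. We replace the second ingredient by a floor function and Lemma 3 below, and we count all steps rather than multiplications alone.

### B. Rounding and Lookup Tables

The individual tools are known. Unbiased rounding of a vector $a\in\mathbb R^n$ to multiples of $\|a\|/\sqrt n$ is used for gradient compression by Alistarh *et al.* [11]. Ordentlich and Polyanskiy [12] study quantization for matrix products in terms of bits stored. Tabulating short combinations of rows is the four-Russians idea [13], which [1] mentions as an option for its final Boolean stage. Its transposed form is the mailman algorithm of Liberty and Zucker [14], used in Section IV. Approximate products have also been computed from learned tables [15] and from clusters of rows of 0-1 matrices [16], with accuracy depending on the structure of the data.

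The contribution here is the combination of sampling, rounding, and lookup into a proof that is valid for all nonzero inputs.

## III. Monte Carlo Sampling of Rounded Columns

*Theorem 1:* Let $\epsilon,\gamma\in(0,1)$ and $k=\lceil 4/(\gamma\epsilon^2)\rceil$. For all nonzero $A,B\in\mathbb R^{n\times n}$, Algorithm 1 returns a matrix $C$ satisfying (1). The following cost bounds hold on every run, with absolute constants.

(a) The work consists of $O(n^2+kn)$ steps and one product of an $n\times k$ matrix by a $k\times n$ matrix.

(b) Including that product, the work can be done with $n^2+O(k8^kn)$ multiplications and $O(n^2+k8^kn)$ steps in total.

In particular, if $k\le\frac14\log_2 n$, as holds for fixed $\epsilon,\gamma$ and all large $n$, then $n^2+o(n^2)$ multiplications and $O(n^2)$ steps suffice. The cost is then also $O(n^{2+\epsilon'})$ for every $\epsilon'>0$.

### A. Sampling Principles

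One trial draws an index $t$ with probability $p_t=\|a_t\|^2/\|A\|_F^2$ and, independently, a number $\xi$ uniformly from $[0,1)$. With $h_t=\|a_t\|/\sqrt n$, it returns the integer column $u$ and the real row $v$ given by

$$u=\Big\lfloor \frac{a_t}{h_t}+\xi\Big\rfloor,\qquad v=\frac{h_t}{p_t}\,b_t. \tag{2}$$

The shift and the floor act on each coordinate. A zero column is never drawn, and the sums below omit such columns.

*Lemma 2:* A trial always has $\|u\|_1\le 2n$. Moreover,

$$\mathbf E(uv)=AB,\qquad \mathbf E\|uv\|_F^2\le 4\|A\|_F^2\|B\|_F^2 .$$

*Proof:* For real $x$, the integer $\lfloor x+\xi\rfloor$ has mean $x$ and lies within $1$ of $x$. The first property gives

$$\mathbf E(uv)=\sum_t p_t\,\frac{a_t}{h_t}\,\frac{h_t}{p_t}\,b_t=AB.$$

Since $\|a_t/h_t\|=\sqrt n$, the second gives $\|u\|\le2\sqrt n$. Hence $\|u\|_1\le\sqrt n\,\|u\|\le 2n$, and

$$\mathbf E\|uv\|_F^2\le\sum_t p_t\cdot 4n\cdot\frac{h_t^2}{p_t^2}\|b_t\|^2=4\|A\|_F^2\sum_t\|b_t\|^2\le4\|A\|_F^2\|B\|_F^2.\qquad\square$$

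### B. Basic Algorithm

> **Algorithm 1** Approximate Product From Rounded Columns
>
> 1. Compute $p_t$ and $h_t$ for all $t$.
> 2. Run $k$ independent trials (2), obtaining $(u_1,v_1),\dots,(u_k,v_k)$.
> 3. Let $U$ have columns $u_s$, and let $V$ have rows $v_s/k$.
> 4. Return $C=UV$.

The matrix $C$ is the average of $k$ independent copies of $uv$. Variances add entry by entry, so Lemma 2 yields

$$\mathbf E\|C-AB\|_F^2=\frac{\mathbf E\|uv\|_F^2-\|AB\|_F^2}{k}\le\frac4k\|A\|_F^2\|B\|_F^2 .$$

By Markov's inequality,

$$\Pr\big(\|C-AB\|_F\ge\epsilon\|A\|_F\|B\|_F\big)\le\frac{4}{k\epsilon^2}\le\gamma,$$

which is (1).

Line 1 squares each entry of $A$ once, and each trial takes $O(n)$ steps. Lines 1–3 thus use $n^2+O(kn)$ multiplications and $O(n^2+kn)$ steps. This proves part (a).

### C. Table Lookup and Complexity Bounds

By Lemma 2, the absolute values of the entries of $U$ sum to at most $2kn$. This is what makes line 4 cheap.

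*Lemma 3:* Let $U\in\mathbb Z^{n\times k}$ satisfy $\sum_{i,s}|U_{is}|\le2kn$, and let $V\in\mathbb R^{k\times n}$. Then $UV$ can be computed with $O(k8^kn)$ multiplications and $O(n^2+k8^kn)$ steps.

*Proof:* Call a row vector $x\in\mathbb Z^k$ *short* if $\|x\|_1\le k$. Choosing the signs and then the absolute values shows that there are at most $2^k\binom{2k}{k}\le8^k$ short vectors. Tabulate $xV$ for all of them, in lexicographic order of $x$, in $O(k8^kn)$ steps.

Row $U_i$ is a sum of $\|U_i\|_1$ signed coordinate vectors. Grouping these $k$ at a time writes $U_i$ as a sum of at most $1+\|U_i\|_1/k$ short vectors. The row $U_iV$ is the sum of the corresponding table rows. Over all $i$, the number of table rows used is at most

$$n+\frac{2kn}{k}=3n.$$

Each is located by binary search in $O(k^2)$ steps and added to the output with $n$ additions. $\square$

Adding the cost of lines 1–3 gives part (b). Finally, $k\le\frac14\log_2n$ implies $k8^k\le n^{3/4}\log_2 n=o(n)$. This completes the proof of Theorem 1. $\square$

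## IV. Application to Angle Sampling

Let $G$ be an $n\times k$ matrix of independent standard normal entries. Let $D_{ij}$ count the columns $g$ of $G$ for which $A_ig$ and $g^\top B_j$ have different signs, with zero counted as positive. The Mediterranean matrix multiplication of [1] is the estimator

$$M_{ij}=\|A_i\|\,\|B_j\|\cos(\pi D_{ij}/k).$$

*Theorem 4:* Fix $\epsilon,\gamma\in(0,1)$, let $k=\lceil\pi^2/(2\gamma\epsilon^2)\rceil$, and let $A,B\in\mathbb R^{n\times n}$ be nonzero.

(a) For every $n$, the matrix $C=M$ satisfies (1) with $\gamma/2$ in place of $\gamma$.

(b) There is a procedure that returns exactly $M$ with probability $1-o(1)$, uniformly in $A$ and $B$. On every run it uses at most $3n^2+o(n^2)$ multiplications and $cn^2+o(n^2)$ steps, where $c$ is absolute.

Consequently, the output of this procedure satisfies (1) for all $n$ large enough in terms of $\epsilon$ and $\gamma$. For smaller $n$, one evaluates $M$ directly in $O(kn^2)$ steps.

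Zero rows of $A$ and zero columns of $B$ produce exact zeros in $M$ and are ignored below.

### A. Error of the Estimator

*Proof of (a):* This is the calculation of [1], [6], repeated for completeness. Let $\theta$ be the angle between $A_i$ and $B_j$. If the two vectors are collinear, $M_{ij}$ is almost surely exact. Otherwise, the projection of $g$ onto their plane has a uniform direction, and the directions giving different signs form two arcs of length $\theta$. Thus $D_{ij}$ is binomial with parameters $k$ and $\theta/\pi$. Since cosine is 1-Lipschitz,

$$\mathbf E\big(\cos(\pi D_{ij}/k)-\cos\theta\big)^2\le\operatorname{Var}(\pi D_{ij}/k)\le\frac{\pi^2}{4k}.$$

Multiply by $\|A_i\|^2\|B_j\|^2$ and sum over $i,j$. Markov's inequality then bounds the failure probability by $\pi^2/(4k\epsilon^2)\le\gamma/2$. $\square$

### B. Evaluation by Rounding

We compute the signs from a rounded copy of $G$ and recompute only the doubtful ones. Such filters are familiar in computational geometry [17]. We use Hoeffding's inequality [18]: if the $Y_t$ are independent, have mean zero, and satisfy $|Y_t|\le c_t$, then for $\tau>0$,

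$$\Pr\Big(\Big|\sum_tY_t\Big|\ge\tau\Big)\le2\exp\Big(-\frac{\tau^2}{2\sum_tc_t^2}\Big).$$

*Proof of (b):* Put $L=\ln n$, and round each entry of $G$ to the nearest multiple of $L^{-3}$ to obtain $G'$. A *test* is a pair $(x,g)$, where $x$ is a row of $A$ or a column of $B$ scaled to unit length, and $g$ is a column of $G$. Write $g'$ for the rounded column. There are at most $2kn$ tests. The procedure has three stages, and it returns the zero matrix if it aborts.

1) *Project.* Abort if an entry of $G$ exceeds $L$ in absolute value. Otherwise $G'$ has $r\le(2L^4+2)^k=o(n)$ distinct rows, which we group by sorting. Add together the columns of $A$ whose indices lie in the same group, using at most $n^2$ additions. Then $AG'$ is the product of an $n\times r$ matrix by an $r\times k$ matrix, which costs $o(n^2)$ steps. Compute $G'^\top B$ likewise. Compute all norms $\|A_i\|$ and $\|B_j\|$ with $2n^2+O(n)$ multiplications, and divide to obtain every $\langle x,g'\rangle$.

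2) *Decide the signs.* Call a test *doubtful* if $|\langle x,g'\rangle|<L^{-2}$. Abort if more than $n/L$ tests are doubtful. Otherwise compute $\langle x,g\rangle$ directly for the doubtful tests, in $O(n^2/L)$ steps. For the other tests, use the sign of $\langle x,g'\rangle$.

3) *Write the output.* The row $\big(\|B_j\|\cos(\pi D_{ij}/k)\big)_j$ depends on $i$ only through the $k$ signs belonging to $A_i$. Tabulate its $2^k$ possibilities in $O(k2^kn)$ steps. Scale the appropriate table row by $\|A_i\|$ for each $i$, using $n^2$ multiplications.

These stages meet the stated cost bounds. Consider the following three events.

- Some entry of $G$ exceeds $L$ in absolute value. By the Gaussian tail bound, this has probability at most $2kne^{-L^2/2}$.
- Some test has $|\langle x,g-g'\rangle|\ge L^{-2}$. The rounding errors are independent, symmetric, and bounded by $L^{-3}/2$. Hoeffding's inequality and a union bound give probability at most $4kne^{-2L^2}$.
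- More than $n/L$ tests have $|\langle x,g\rangle|<2L^{-2}$. Each $\langle x,g\rangle$ is standard normal, with density below $1/2$, so the expected number of such tests is at most $4kn/L^2$. Markov's inequality gives probability at most $4k/L$.

All three bounds tend to zero. Suppose that none of the events occurs. Then every doubtful test has $|\langle x,g\rangle|<2L^{-2}$, so the procedure does not abort. In every other test, $\langle x,g'\rangle$ and $\langle x,g\rangle$ have the same sign. The output is therefore $M$. $\square$

## V. Conclusion

The main theorem of [1] can be proved without fast matrix multiplication. Rounding the sampled columns preserves the mean and loses only a factor of four in the second-moment bound. In exchange, the final product reduces to adding at most $3n$ table rows. Rounding also gives an accuracy-independent quadratic cost for the angle-sampling estimator, for fixed $\epsilon,\gamma$ and large $n$.

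These results are asymptotic. Like the quadratic bound in [1], the one in Theorem 1 requires $k=O(\log n)$, and no practical speedup is claimed. For larger $k$, part (a) of that theorem still allows any rectangular multiplication algorithm to be used.
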